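# Rule Selection Beyond NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rule selection problem, one is given Horn rules, a database, and a set of ground-truth facts, and seeks a subset of the rules that makes few errors. Kolaitis, Popa, and Qian studied two objectives: false positives when no false negatives are allowed, and false positives plus false negatives. For rules of bounded size and arity, both lead to decision problems that are complete for NP, DP, or coNP. We determine how far these upper bounds extend.

Without the bounds on the rules, the two objectives separate, unless the polynomial hierarchy collapses. The basic decision problem is $\Theta_2^p$-complete for the second objective. For the first it is $\mathrm{NP}^{\mathrm{PP}}$-complete, even for acyclic rules and a fixed two-element database. We also classify the exact, Pareto, and bi-level versions.

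We then consider any recursively enumerable class of constant-free rules that is closed under renaming premise relations. Assuming $\mathrm{coW}[1]\not\subseteq\text{para-NP}$, the first objective stays in NP on the class if and only if the nonempty outputs of single rules can be verified in NP and the conclusion variables have bounded fractional edge cover number.

---

Systems for data exchange and entity resolution often produce more candidate rules than should be kept. Kolaitis, Popa, and Qian (2019), henceforth KPQ, formalized the task of choosing among them. The input is a set $\mathcal C$ of Horn rules, a premise database $I$, and a ground truth $J$. Under the objective FP, the chosen rules must derive all of $J$ and as few other facts as possible. Under the objective FP+FN, missing facts are allowed but count as errors.

All upper bounds of KPQ assume that premises have at most $a$ atoms and conclusions have arity at most $r$, where $a$ and $r$ are constants. Natural rules violate this assumption. For example, suppose that a record about a person is assembled from $n$ source tables:

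$$\mathit{Attr}_1(p,y_1)\wedge\dots\wedge \mathit{Attr}_n(p,y_n)\rightarrow \mathit{Profile}(p,y_1,\dots,y_n).$$

The candidates are copies of this rule that read from different sources. Each is easy to handle alone, since its output can be counted, sampled, and tested for membership in polynomial time. One might therefore expect that selecting among them is still in NP. This is true for FP+FN. For FP, the problem turns out to be hard for the entire polynomial hierarchy.

**Summary of Results.** We first determine the complexity of the twelve decision problems of KPQ when the bounds are removed. A bound on $a$ alone makes rule outputs computable in polynomial time, so the cases left to consider are those in Table 1.

| Problem | Bounded $a$ and $r$, either objective (KPQ) | FP+FN with no bounds; either objective with only $r$ bounded | FP with no bounds |
|---|---|---|---|
| Rule-Select | NP | $\Theta_2^p$ | $\mathrm{NP}^{\mathrm{PP}}$ |
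| Exact Rule-Select, Pareto Front Membership, Bi-level Opt Value | DP | $\Theta_2^p$ | $\mathrm{D}^{\mathrm{PP}}$ |
| Pareto Opt Solution, Bi-level Opt Solution | coNP | $\Theta_2^p$ | $\mathrm{coNP}^{\mathrm{PP}}$ |

*Table 1: Each problem is complete for the class shown (Theorems 1, 2, and 6).*

We then ask which restrictions could replace the bounds of KPQ. The main tool is Lemma 2, which embeds our hard instances into copies of *any* rule whose conclusion variables have large fractional edge cover number. The rule may have self-joins, projections, and relations of any arity. This yields the characterization stated in the abstract (Theorem 3). Under the same assumptions, Theorem 4 gives purely structural criteria for FP on full rules, acyclic rules, and rules over premise relations of bounded arity.

Finally, we examine the approximation guarantees of KPQ (Theorem 5). For arbitrary rules, no guarantee is possible unless P = NP. For full acyclic rules, which include our hardest instances, the guarantees survive with randomization and a factor $1+\varepsilon$.

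## Related Work

The closest earlier result is Theorem 3 of KPQ. It shows that, for unbounded premises over one unary and four binary symbols, Rule-Select is NP-hard and Exact Rule-Select is DP-hard. It gives no upper bounds, and we know of no later classification. Kimmig et al. (2017) proved NP-hardness for an objective that adds size to error. Gottlob and Senellart (2010) placed several problems about repairing schema mappings in the polynomial hierarchy; those problems do not involve selecting from candidates. The approximation of Red-Blue Set Cover, which underlies the bounded case, was improved by Chlamtáč, Makarychev, and Vakilian (2023).

The complexity of query outputs is well studied. Verifying the output of a relational query is DP-complete (Cosmadakis 1983), and counting the answers to a union of acyclic queries is #P-hard (Pichler and Skritek 2013). Chen and Mengel (2016) classified counting for unions of conjunctive queries of bounded arity. They restrict the union as a whole, whereas we restrict only its individual members.

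Fractional edge covers were introduced as bounds on output size by Grohe and Marx (2014) and by Atserias, Grohe, and Marx (2013). Lemma 2 combines the product databases of the latter paper with the colored structures used in counting reductions (Dalmau and Jonsson 2004; Chen and Mengel 2016). Those reductions remove unwanted homomorphisms by arithmetic on several oracle answers. Here the count sits inside a minimization, so we instead hide the unwanted facts under rules that every solution must select.

## Basic Concepts and Algorithmic Problems

**Rules.** A *rule* $\rho$ has the form $A_1\wedge\dots\wedge A_t\to H$ with $t\ge1$. The $A_i$ are atoms of positive arity over a premise schema, and $H$ is an atom over a disjoint conclusion schema. All arguments are variables. The variables of $H$, called *head variables*, must occur in the premise. The *size* $|\rho|$ is $t$, and the size of a set of rules is the sum of their sizes. A *copy* of $\rho$ is obtained by injectively renaming its premise relation symbols.

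**Rule evaluation.** An instance $I$ is a finite set of facts. A *match* of $\rho$ in $I$ is an assignment $h$ with $h(A_i)\in I$ for all $i$; it *derives* the fact $h(H)$. The set of derived facts is $\mathrm{Eval}(\rho,I)$. For a set of rules we take the union.

An *endomorphism* of $\rho$ is a match in its own premise, viewed as an instance. A rule is *rigid* if its only endomorphism is the identity. It is *self-join-free* if no premise symbol occurs twice; such rules are rigid. It is *full* if all its variables are head variables, and *acyclic* if its premise has a join tree.

**Cover number.** The *cover number* $\kappa(\rho)$ is the least total weight of a nonnegative weighting of the premise atoms in which, for every head variable, the atoms containing it have weight at least $1$ in total. The following facts are known.

**Proposition 1.**

1. *If $I\neq\emptyset$, then $|\mathrm{Eval}(\rho,I)|\le |I|^{\kappa(\rho)}$. For full rules of bounded cover number, $\mathrm{Eval}(\rho,I)$ is computable in polynomial time.*
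2. *For acyclic rules, and for rules with premises of bounded treewidth, one can either list $\mathrm{Eval}(\rho,I)$ or detect that it has more than $T$ facts, in time polynomial in $T$ and the input length.*

*Proof.* For full rules, part 1 is due to Grohe and Marx (2014). The size bound for other rules follows by projecting the matches of each atom onto its head variables and joining these projections. For part 2, fix the head variables one at a time in a depth-first search. Keep only partial assignments that extend to a match, which can be tested by dynamic programming (Yannakakis 1981). ∎

**Definition 1 (KPQ).** An input consists of a set $\mathcal C$ of rules and a *data example* $(I,J)$, where $I$ is a premise instance and $J$ is a conclusion instance. A *solution* is a subset $\mathcal C'\subseteq\mathcal C$, and its *error* is $|\mathrm{Eval}(\mathcal C',I)\,\triangle\, J|$. Under FP+FN, every solution is *feasible*. Under FP, a solution is feasible if it derives all of $J$. Min Rule-Select asks for a feasible solution of least error. For each objective there are six decision problems.

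- **Rule-Select:** is the least error at most $k$?
- **Exact Rule-Select:** is the least error equal to $k$?
- **Pareto Front Membership:** is $(e,s)$ a minimal pair, in the componentwise order, among the (error, size) pairs of feasible solutions?
- **Bi-level Opt Value:** is $(e,s)$ the lexicographically least such pair?
- **Pareto Opt Solution** and **Bi-level Opt Solution:** is a given solution feasible, with a pair that is minimal or lexicographically least, respectively?

Numbers are written in binary. An FP input with no feasible solution is a no-instance, but our lower bounds never use such inputs. We write $\mathrm{Reach}(e,s)$ for the statement that some feasible solution has error at most $e$ and size at most $s$.

**Complexity classes.** The class $\Theta_2^p$ consists of the problems solvable in polynomial time with one round of parallel NP queries. A constant number of rounds gives the same class (Buss and Hay 1991). The class $\mathrm D^{\mathrm{PP}}$ consists of the intersections of a language in $\mathrm{NP}^{\mathrm{PP}}$ with one in $\mathrm{coNP}^{\mathrm{PP}}$. Completeness refers to polynomial-time many-one reductions.

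## The Complexity of Unbounded Error Minimization

We begin with the cases in which only polynomially many derived facts matter.

**Theorem 1.** *Rule-Select and Exact Rule-Select are $\Theta_2^p$-complete under FP+FN. They are also $\Theta_2^p$-complete under FP if the arity of conclusions is at most a fixed $r\ge1$. Hardness holds for one fixed data example over one binary premise symbol and one unary conclusion symbol.*

*Proof.* For membership, it suffices to decide Reach, which we do by a census argument (Hemachandra 1989). Under FP+FN, put $T=2|J|$. Under FP, put $T=(d+1)^r$, where $d$ is the number of elements of $I$. Call a rule *small* if it derives at most $T$ facts.

Under FP, all rules are small. Under FP+FN, a solution containing a rule that is not small has error greater than $|J|$. It is then worse than the empty solution in both error and size. So only small rules matter.

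In a first round of NP queries, ask for each rule and each $j\le T+1$ whether the rule derives at least $j$ facts. This identifies the small rules and their output sizes. Given these sizes, a nondeterministic machine obtains the exact output of each small rule by guessing that many distinct facts together with matches. It can then guess a solution and compute its error. Hence a second round decides Reach.

For hardness, we use the criterion of Wagner (1987). Consider lists of $2t$ instances of an NP-complete problem in which all yes-instances precede all no-instances. The criterion states that a problem is $\Theta_2^p$-hard if deciding whether such a list has an odd number of yes-instances reduces to it.

We apply this to planar 3-colorability (Garey, Johnson, and Stockmeyer 1976). After adding a disjoint triangle, each of the graphs $G_1,\dots,G_{2t}$ has chromatic number 3 or 4. Let $W_i$ be the disjoint union of $G_{2i-1}$ and $G_{2i}$ with all edges between them added, and let $W_0=K_6$. Then $\chi(W_i)\in\{6,7,8\}$. The number of 3-colorable graphs is odd exactly when some $\chi(W_i)$ equals 7.

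For $0\le i\le t$, let $\rho_i$ be the rule

$$\bigwedge_{uv\in E(W_i)}E(u,v)\ \wedge \bigwedge_{v\in V(W_i)}E(x,v)\ \rightarrow\ P(x).$$

Pad these rules to a common size $s$ with atoms $E(x,y)$, using a new variable $y$ each time. Let $I$ be the symmetric edge relation of the disjoint union of $K_7$ and $K_8$. Let $J$ consist of the facts $P(c)$ for the vertices $c$ of $K_8$.

The rule $\rho_i$ derives $P(c)$ exactly when the clique containing $c$ has more than $\chi(W_i)$ vertices. So it derives all 15 facts if $\chi(W_i)=6$, exactly $J$ if $\chi(W_i)=7$, and nothing if $\chi(W_i)=8$. Under either objective, the least error is 0 in the odd case. In the even case it is 7, attained by $\{\rho_0\}$. ∎

Under FP, a solution may be forced to contain rules with exponentially large outputs, and its error then depends on how they overlap. The next definition isolates this difficulty.

**Definition 2.** A *cube system* of dimension $n$ consists of nonempty groups $\mathcal G_1,\dots,\mathcal G_g$ of subcubes of $\{0,1\}^n$, each subcube written as a word in $\{0,1,*\}^n$. All members of $\mathcal G_j$ have the same cardinality $v_j$ and contain a given point $z_j$. A *transversal* chooses one member of each group. Its *cost* is the cardinality of the union of the chosen subcubes.

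**Lemma 1.** *For cube systems, it is $\mathrm{NP}^{\mathrm{PP}}$-hard to decide whether the least cost is at most $k$, and $\mathrm D^{\mathrm{PP}}$-hard to decide whether it equals $k$. It is $\mathrm{coNP}^{\mathrm{PP}}$-hard to decide whether a given transversal has least cost.*

*Proof.* We use the $\mathrm{NP}^{\mathrm{PP}}$-complete problem E-MajSat (Littman, Goldsmith, and Mundhenk 1998). Its input is a Boolean formula $\psi(u,v)$ with $v\in\{0,1\}^q$. Put $L=2^q$, and let $f(u)$ be the number of $v$ that satisfy $\psi(u,v)$. The question is whether $f(u)>L/2$ for some $u$.

As is standard, we replace the threshold by a guessed exact count (see Torán 1991) and square the difference. Let $x=(u,t)$, where $t$ is a number with $q+1$ bits. If $L/2<t\le L$, put

$$F(x)=\bigl(f(u)+(L-t)\bigr)\bigl((L-f(u))+t\bigr)=L^2-(f(u)-t)^2.$$

Otherwise put $F(x)=L^2-1$. Then $\max F=L^2$ for yes-instances and $\max F=L^2-1$ for no-instances. In particular, the all-zero string maximizes $F$ exactly for no-instances.

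For a pair of instances, with functions $F_1$ and $F_2$, use $F(x_1,x_2)=2F_1(x_1)+F_2(x_2)$. Its maximum is $2L_1^2+L_2^2-1$ exactly when the first is a yes-instance and the second is a no-instance.

Each of $f(u)$, $L-f(u)$, $t$, and $L-t$ counts the strings accepted by a small circuit with parameter $x$. Such counts are closed under sums, products, and case distinctions. Introducing a variable for each gate, we obtain in polynomial time a CNF formula $\varphi(x,y)$ that has exactly $F(x)$ satisfying extensions for each $x$.

For each bit $x_i$, add a variable $x_i'$ and the clause $x_i\vee x_i'$. Let $n$ be the total number of variables. Each non-tautological clause gives a group with one member, the subcube that falsifies it. Each $i$ gives a group with the two members $\{x_i=1\}$ and $\{x_i'=1\}$, which have equal cardinality and intersect.

Associate with an assignment $\alpha$ to $x$ the transversal that chooses $\{x_i=1\}$ when $\alpha_i=0$ and $\{x_i'=1\}$ when $\alpha_i=1$. This is a bijection. A point lies outside the union exactly when $x=\alpha$, $x'$ is the complement of $\alpha$, and $\varphi(\alpha,y)$ holds. The cost is therefore $2^n-F(\alpha)$, and the three claims follow. ∎

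An FP input *simulates* a cube system, with integer *coefficients* $\lambda\ge1$ and $\mu$, if the following hold:

- its inclusion-minimal feasible solutions correspond bijectively to the transversals;
- these solutions all have the same size;
- a transversal of cost $c$ corresponds to a solution of error $\lambda c+\mu$.

Removing rules never adds false positives. Hence the least error is $\lambda c^*+\mu$, where $c^*$ is the least cost.

To force a choice from every group, we add a *tag* coordinate with values in $\{0,\dots,g\}$. Each $Q\in\mathcal G_j$ becomes the *box* $Q\times\{0,j\}$, and the $j$-th *target* is $(z_j,j)$. This target lies in exactly the boxes of group $j$. For a transversal of cost $c$, the number of points in the union of its boxes is

$$c+v_1+\dots+v_g.\tag{1}$$

**Theorem 2.** *Under FP, Rule-Select is $\mathrm{NP}^{\mathrm{PP}}$-complete and Exact Rule-Select is $\mathrm D^{\mathrm{PP}}$-complete. Hardness holds for full acyclic rules and one fixed premise instance with two elements.*

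*Proof.* Feasibility is an NP property. The error of a feasible solution counts strings of polynomial length that satisfy an NP predicate. Every such count is computable in polynomial time with a PP oracle (Toda and Watanabe 1992). Thus Reach is in $\mathrm{NP}^{\mathrm{PP}}$, which gives both upper bounds.

For hardness, let $I=\{U_0(0),U_1(1),U_*(0),U_*(1)\}$. Given a cube system, encode the tag 0 as $0^g$ and the tag $j$ as the $j$-th unit vector. Each box becomes a subcube $w\in\{0,1,*\}^{n+g}$. It is the output of the rule

$$U_{w_1}(x_1)\wedge\dots\wedge U_{w_{n+g}}(x_{n+g})\to P(x_1,\dots,x_{n+g}).$$

Let $\mathcal C$ consist of these rules, and let $J$ consist of the targets. By (1), this input simulates the system with $\lambda=1$ and $\mu=\sum_j v_j-g$. Now apply Lemma 1. ∎

**Corollary 1.** *For acyclic rules, Rule-Select is NP-complete under FP+FN and $\mathrm{NP}^{\mathrm{PP}}$-complete under FP. Unless the polynomial hierarchy collapses, the FP problem lies outside it and has no polynomial-time Turing reduction to the FP+FN problem.*

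*Proof.* Proposition 1(2) finds the small rules and their outputs in polynomial time, so the FP+FN problem is in NP. KPQ proved it NP-hard for rules with one premise atom. The rest follows from Theorems 1 and 2 and the inclusion $\mathrm{PH}\subseteq\mathrm P^{\mathrm{PP}}$ (Toda 1991). ∎

## The Classes of Rules That Stay in NP

The rules in Theorem 2 have a special form, and one might hope to restore membership in NP by forbidding it. The next lemma shows that any rule of large cover number can take their place.

**Lemma 2.** *Let $\rho$ be a rule with at least one head variable, and let $\Sigma$ be a cube system of dimension $n$. One can construct an FP input that simulates $\Sigma$ and whose rules are all copies of $\rho$, in time polynomial in $2^{n/\kappa(\rho)}$ and the lengths of $\rho$ and $\Sigma$.*

*If $\rho$ is rigid, the coefficients can be computed within the same time. In general, they can be computed with an extra factor that depends computably on $\rho$ alone.*

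*Proof.* Let $V$ be the set of variables of $\rho$, let $X$ be the set of head variables, and let $H$ be the conclusion. Write $\kappa=\kappa(\rho)$.

*Step 1: distributing the coordinates.* We hand the $n$ Boolean coordinates to head variables, one at a time. For a premise atom $A$, let $w_A=2^b$, where $b$ is the number of coordinates held so far by variables of $A$. Put $\Phi=\sum_A w_A$, so that initially $\Phi=|\rho|$.

Give the next coordinate to a variable $x\in X$ that minimizes $\sum_{A\ni x}w_A$, and call this minimum $\omega$. The weights $w_A/\omega$ cover all head variables, so $\Phi/\omega\ge\kappa$. The step increases $\Phi$ by $\omega\le\Phi/\kappa$. At the end,

$$\Phi\le|\rho|\,(1+1/\kappa)^n\le|\rho|\,4^{n/\kappa}.\tag{2}$$

Give the tag coordinate to any head variable.

*Step 2: the input.* For $v\in V$, let $D_v$ be the set of value vectors for the coordinates held by $v$. It is a singleton if $v$ holds none. Make these sets disjoint, and create a new element $\star_x$ for each $x\in X$. The elements of $D_v$ have *color* $v$, and $\star_x$ has color $x$.

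A tagged point is now an assignment $\gamma\in\prod_v D_v$, and each box is a product $B=\prod_v B_v$ with $B_v\subseteq D_v$. For each $x\in X$, define one further product, the *mask* $M^x$. Its factor at $x$ is $\{\star_x\}$, and its factor at every other $v$ is $D_v$.

For each box or mask $B$, take a copy $\rho_B$ of $\rho$ with its own premise symbols. Put into $I$ the facts $\gamma(A)$, for all premise atoms $A$ of $\rho_B$ and all $\gamma\in B$. This gives at most $(g+1)\Phi$ facts per copy, and they can be listed atom by atom. By (2), the construction meets the time bound.

Put into $J$ the fact $\gamma(H)$ for each target $\gamma$. For each $x\in X$, also put into $J$ one fact $\gamma(H)$ with $\gamma\in M^x$. This last fact contains $\star_x$, so it is derived by the rule of $M^x$ and by no other. Every feasible solution therefore contains all mask rules. Let $\mathcal M$ be the set of facts that they derive.

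*Step 3: proper facts.* Call a derived fact *proper* if it contains no star and contains an element of every color in $X$. The rule of $M^x$ derives no proper fact, since its only element of color $x$ is a star.

Let $\Gamma$ be the set of permutations of $X$ that extend to endomorphisms of $\rho$. We claim that the proper facts derived by the rule of a box $B$ are exactly

$$\gamma(\sigma(H)),\qquad \sigma\in\Gamma,\ \gamma\in B.\tag{3}$$

If $\bar\sigma$ is an endomorphism extending $\sigma$, then $\gamma\circ\bar\sigma$ is a match. So these facts are derived, and they are proper.

Conversely, let a match $h$ derive a proper fact. Replacing elements by their colors turns every fact of $\rho_B$'s premise relations into a premise atom. Hence $h$ followed by the color map is an endomorphism. Its restriction $\sigma$ to $X$ has all of $X$ in its image, so $\sigma$ is a permutation and belongs to $\Gamma$. The equations $\gamma(\sigma(x))=h(x)$ for $x\in X$ then define a point $\gamma\in B$. This proves the claim.

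A fact in (3) determines $\sigma$ through its colors, and then determines $\gamma$. Thus a collection of boxes derives exactly $|\Gamma|$ proper facts per point of its union. Moreover, the fact of the $j$-th target is derived exactly by the boxes of group $j$. The minimal feasible solutions therefore consist of all masks and one transversal, and each has size $(|X|+g)|\rho|$.

*Step 4: the remaining facts.* Suppose that a match $h$ of a box rule derives a fact that is not proper. This fact has no star, so it misses some color $x\in X$. Change every value of $h$ of color $x$ to $\star_x$. Up to the renaming of symbols, this substitution sends the premise facts of the box to premise facts of $M^x$. The result is thus a match of the rule of $M^x$, and it derives the same fact. Hence that fact belongs to $\mathcal M$.

By (1), a transversal of cost $c$ consequently yields the error

$$|\Gamma|\Bigl(c+\sum_j v_j\Bigr)+|\mathcal M|-|J|.$$

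This is a simulation with $\lambda=|\Gamma|\geq 1$.

*Step 5: the coefficients.* If $\rho$ is rigid, then $|\Gamma|=1$ and every match preserves colors. In this case $|\mathcal M|=\sum_{x\in X}\prod_{v\ne x}|D_v|$.

In general, find $\Gamma$ by exhaustive search. The set $\mathcal M$ is invariant under permuting the elements within each $D_v$, and a match uses at most $|V|$ elements. Every orbit in $\mathcal M$ is therefore still represented after each $D_v$ is truncated to at most $|V|$ elements. We list the orbits by evaluating the truncated masks, in time bounded in terms of $\rho$.

If a fact uses $t_v$ distinct elements of $D_v$, its orbit has cardinality $\prod_v |D_v|(|D_v|-1)\cdots(|D_v|-t_v+1)$. Summing over the orbits gives $|\mathcal M|$. ∎

For a class $\mathcal R$ of rules, a problem *on $\mathcal R$* is its restriction to inputs whose rules belong to $\mathcal R$. It is *in NP* if some nondeterministic polynomial-time algorithm is correct on all such inputs. Lemmas 1 and 2 immediately give an unconditional consequence.

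**Corollary 2.** *Let $\mathcal R$ be closed under copies. Suppose that a rigid rule in $\mathcal R$ of cover number at least $n$ can be constructed in time polynomial in $n$. Then the two FP problems of Theorem 2 remain $\mathrm{NP}^{\mathrm{PP}}$-hard and $\mathrm D^{\mathrm{PP}}$-hard, respectively, on $\mathcal R$.*

This applies to the *Profile* rules of the introduction, whose cover number is $n$.

In an arbitrary class, the cover number may grow extremely slowly, so we turn to a parameterized assumption. The statement $\mathrm{coW}[1]\not\subseteq\text{para-NP}$ says that no nondeterministic algorithm recognizes the pairs $(G,\ell)$ in which $G$ has no $\ell$-clique in time $f(\ell)|G|^{O(1)}$, for any computable $f$. It is the nondeterministic strengthening of $\mathrm{FPT}\ne\mathrm W[1]$. Assumptions of this kind underlie parameterized proof complexity (Dantchev, Martin, and Szeider 2011).

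**Definition 3.** The problem Output$(\mathcal R)$ asks, given $\rho\in\mathcal R$, an instance $I$, and a nonempty set $S$ of facts, whether $\mathrm{Eval}(\rho,I)=S$.

**Theorem 3.** *Let $\mathcal R$ be a recursively enumerable class of rules that is closed under copies.*

1. *Under FP+FN, Rule-Select on $\mathcal R$ is in NP if and only if Output$(\mathcal R)$ is in NP.*
2. *Assume $\mathrm{coW}[1]\not\subseteq\text{para-NP}$. Under FP, Rule-Select on $\mathcal R$ is in NP if and only if Output$(\mathcal R)$ is in NP and $\mathcal R$ has bounded cover number.*

*Proof.* For the "if" directions, guess a solution, guess the output of each of its rules, and certify these outputs. Rules with empty output need not be selected. The outputs have polynomial size: under FP+FN only small rules are needed, and under FP we use Proposition 1(1).

For the "only if" directions, take an input $(\rho,I,S)$ of Output$(\mathcal R)$ and guess a match for each fact of $S$. Since $S\ne\emptyset$, we have $\mathrm{Eval}(\rho,I)=S$ exactly when $(\{\rho\},(I,S))$ has least error 0, under either objective. So Output$(\mathcal R)$ is in NP.

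It remains to rule out that the FP problem is in NP while $\mathcal R$ has unbounded cover number. Suppose both hold. We show how to certify that a graph $G$ has no $\ell$-clique, where $\ell\ge2$.

Add isolated vertices so that the number $N$ of vertices is a power of two. Put $n=\ell\log_2N$, and identify $\{0,1\}^n$ with the $\ell$-tuples of vertices. For each pair of positions $i<j$ and each pair $(u,v)$ of equal or nonadjacent vertices, the tuples with $u$ at position $i$ and $v$ at position $j$ form a subcube. List these subcubes as $Q_1,\dots,Q_m$, where $m\le\ell^2N^2$. They cover $\{0,1\}^n$ exactly when $G$ has no $\ell$-clique.

We need to certify a lower bound on their union, whereas Rule-Select certifies upper bounds. To reverse the direction, write

$$\Bigl|\bigcup_i Q_i\Bigr|=\sum_i\bigl(|Q_i|-u_i\bigr),\qquad\text{where }u_i=\Bigl|\bigcup_{j<i}(Q_i\cap Q_j)\Bigr|.$$

Thus $G$ has no $\ell$-clique exactly when there are integers $b_i$ with $u_i\le b_i\le 2^n$ and $\sum_i(|Q_i|-b_i)\ge2^n$. Guess numbers $b_i\in[0,2^n]$ and check the sum.

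If all intersections in the definition of $u_i$ are empty, then $u_i=0$. Otherwise, $u_i$ is the cost of the cube system that has each nonempty intersection as a group of its own. Enumerate $\mathcal R$ until a rule $\rho$ with $\kappa(\rho)\ge\ell$ appears. Then $2^{n/\kappa(\rho)}\le N$. Lemma 2 gives an input on $\mathcal R$ whose least error is $\lambda u_i+\mu$, together with $\lambda$ and $\mu$. Run the assumed NP algorithm with the bound $\lambda b_i+\mu$ to certify $u_i\le b_i$.

The whole procedure takes nondeterministic time $f(\ell)N^{O(1)}$ for a computable $f$, contrary to the assumption. ∎

We next make the condition on Output$(\mathcal R)$ explicit. Split a premise into connected components according to shared variables, and call a component *linked* if it contains a head variable. Let $\mathbf A_\rho$ be the structure formed by the linked components, with each head variable marked by its own new unary relation. The *width* of $\rho$ is the treewidth of the core of $\mathbf A_\rho$, that is, of a smallest substructure to which $\mathbf A_\rho$ maps homomorphically. A rule without head variables has width 0.

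**Theorem 4.** *Assume $\mathrm{coW}[1]\not\subseteq\text{para-NP}$, and let $\mathcal R$ be recursively enumerable and closed under copies.*

1. *Suppose that all rules of $\mathcal R$ are full, or that all are acyclic. Under FP, Rule-Select on $\mathcal R$ is in NP if and only if the cover number is bounded.*
2. *Suppose that the premise relations have bounded arity. Under FP, Rule-Select on $\mathcal R$ is in NP if and only if both the width and the number of head variables are bounded.*
3. *Suppose that the premise relations have bounded arity and the rules are self-join-free. Under FP+FN, Rule-Select on $\mathcal R$ is in NP if and only if the width is bounded.*

*Proof.* Part 1 follows from Theorem 3 and Proposition 1. If premise relations have arity at most $b$, a rule with $t$ head variables has cover number between $t/b$ and $t$. For parts 2 and 3, it therefore suffices to show that Output$(\mathcal R)$ is in NP exactly when the width is bounded. In part 2 we may assume that the number of head variables is bounded.

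Suppose that the width is bounded. Guess one match of the whole premise, which must exist if the output equals the nonempty set $S$. The components that are not linked can now be dropped without changing the output. Next, guess an endomorphism of $\mathbf A_\rho$ onto a substructure of bounded treewidth. This substructure defines the same output, which we compare with $S$ by Proposition 1(2).

For the converse, we use the theorem of Grohe (2007). Let $\mathcal A$ be a recursively enumerable class of structures of bounded arity whose cores have unbounded treewidth. Then deciding whether $\mathbf A\in\mathcal A$ maps homomorphically to a given $\mathbf B$, parameterized by the size of $\mathbf A$, is W[1]-hard under parameterized many-one reductions.

Suppose that the width is unbounded and Output$(\mathcal R)$ is in NP. We obtain a contradiction by certifying the no-instances of such a problem. In both cases below, a rule $\rho$ that gives rise to $\mathbf A$ is found by enumerating $\mathcal R$. The instance $I$ is the disjoint union of $\mathbf B$, without marks, and the premise of $\rho$.

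For part 2, let $\mathcal A=\{\mathbf A_\rho:\rho\in\mathcal R\}$. The set $S=\mathrm{Eval}(\rho,I)$ is nonempty and has polynomial size, so we can guess and certify it. Now $\mathbf A_\rho$ maps to $\mathbf B$ exactly when some fact of $S$ gives every head variable a value that carries its mark in $\mathbf B$. Indeed, a match deriving such a fact sends every linked component into $\mathbf B$. Conversely, a homomorphism to $\mathbf B$ extends to a match by sending the other components to themselves.

For part 3, let $\mathcal A$ consist of the linked components of the rules in $\mathcal R$. They are cores, because the rules are self-join-free, and they have unbounded treewidth. Here $\mathbf B$ uses only the symbols of the component $\mathbf A$. A match in $I$ is the identity on every other component, and it sends $\mathbf A$ either identically to itself or into $\mathbf B$. Since $\mathbf A$ contains a head variable, it fails to map to $\mathbf B$ exactly when $\mathrm{Eval}(\rho,I)=\{H\}$, where $H$ is the conclusion of $\rho$. This can be certified. ∎

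## The Approximation of Unbounded Error Minimization

The hard instances of Theorem 1 admit no approximation unless P = NP. Those of Theorem 2, despite their higher exact complexity, can be approximated essentially as well as bounded rules.

**Theorem 5.**

1. *Unless P = NP, no polynomial-time algorithm approximates Min Rule-Select within any factor, under either objective, even for the fixed data example of Theorem 1.*
2. *Fix an objective. Suppose that Min Rule-Select with $a=r=1$ has a polynomial-time algorithm with ratio $\alpha(m,|J|)$, nondecreasing in the number $m$ of rules. Under FP+FN, the same ratio is achievable for all acyclic rules. Under FP, for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm achieves ratio $(1+\varepsilon)\alpha(m,|J|)$ for full acyclic rules with probability at least $2/3$.*

*Proof.* For part 1, we use the self-reduction argument of Selman (1979). Given a Boolean formula $\varphi$, set its first variable in both ways to obtain $\varphi_0$ and $\varphi_1$. Reduce each to a graph of chromatic number 3 if it is satisfiable and 4 otherwise. Join each graph completely to a triangle, and form the two rules as in Theorem 1. A satisfiable formula gives a rule with seven false positives, and an unsatisfiable formula gives a rule with output $J$.

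If either formula is unsatisfiable, the optimum is 0. An approximate solution is then nonempty and contains only rules of unsatisfiable formulas. Discard one formula whose rule is returned, or an arbitrary one if none is returned. In every case, the remaining formula is satisfiable exactly when $\varphi$ is. Iterating decides satisfiability.

For part 2 under FP+FN, compute the small rules and their outputs by Proposition 1(2). Treat facts as elements, and store each output in a unary relation. This gives an input with $a=r=1$ and the same optimum.

Under FP, we use importance sampling in the manner of Karp, Luby, and Madras (1989) and Badanidiyuru et al. (2012). Let $Z_\rho=\mathrm{Eval}(\rho,I)\setminus J$. If the rules with $Z_\rho=\emptyset$ derive $J$, return them. Otherwise the optimum is positive.

For a full acyclic rule, derived facts correspond bijectively to matches, which can be counted and sampled along a join tree. So we can compute $|Z_\rho|$ and test membership in $Z_\rho$. We can also sample from a nonempty $Z_\rho$ by rejecting facts of $J$; each attempt succeeds with probability at least $1/(|J|+1)$.

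Fix a small $\delta>0$ and draw $t=\lceil3m(m+3)/\delta^2\rceil$ independent samples. For each, choose a rule with $Z_\rho\ne\emptyset$ uniformly, and then choose a uniform fact of $Z_\rho$. Give a sample $z$ the weight $1/(t\,p(z))$, where $p(z)$ is its probability, which we can compute. If $z\in Z_\rho$, this weight is at most $m|Z_\rho|/t$.

For a solution with $e>0$ false positives, the weight of the samples it derives has mean $e$. It is a sum of $t$ independent terms in $[0,me/t]$. By Chernoff's bound, it lies in $(1\pm\delta)e$ except with probability at most $2\exp(-m-3)$. With probability at least $0.9$, this holds for all $2^m$ solutions.

Try each positive value $b=|Z_\rho|$ for which the rules with at most $b$ false positives derive $J$, and keep only these rules. Round the weights of the samples they derive up to multiples of $\delta b/t$. Replace each sample by the corresponding number of unweighted elements, which is at most $\lceil m/\delta\rceil$. Together with the facts of $J$, these elements define an input with $a=r=1$. Run the assumed algorithm on it.

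Rounding adds at most $\delta b$ to any solution. When $b$ is the largest $|Z_\rho|$ in an optimal solution, that solution is retained and $b$ is at most its error. Among the solutions found, one of least sampled weight therefore has ratio at most $\alpha(m,|J|)(1+2\delta)/(1-\delta)$. Choose $\delta$ small enough, and stop the sampling after polynomially many steps at a small cost in success probability. ∎

## Unbounded Bi-Objective and Bi-Level Minimization

It remains to take the size of the selected rules into account. The constructions above already control size, so they give the rest of Table 1.

**Theorem 6.**

1. *Pareto Front Membership, Bi-level Opt Value, Pareto Opt Solution, and Bi-level Opt Solution are $\Theta_2^p$-complete under FP+FN, and under FP with conclusions of arity at most a fixed $r\ge1$.*
2. *Under FP with no bounds, Pareto Front Membership and Bi-level Opt Value are $\mathrm D^{\mathrm{PP}}$-complete, while Pareto Opt Solution and Bi-level Opt Solution are $\mathrm{coNP}^{\mathrm{PP}}$-complete.*

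*Hardness in part 1 holds under the restrictions of Theorem 1. Hardness in part 2 holds under those of Theorem 2, and also on every class covered by Corollary 2.*

*Proof.* A pair $(e,s)$ is on the Pareto front exactly when

$$\mathrm{Reach}(e,s)\wedge\neg\mathrm{Reach}(e-1,s)\wedge\neg\mathrm{Reach}(e,s-1).$$

It is the bi-level optimal value exactly when the same formula holds with $\neg\mathrm{Reach}(e-1,\infty)$ as its middle term. The upper bounds for these two problems follow from those for Reach.

For a given solution, first determine its feasibility and error. Only the two negated terms then need to be checked. In part 1, reject if the solution contains a rule that is not small; otherwise its error is polynomially bounded and one more round of NP queries finds it. In part 2, the error is computable with a PP oracle.

For hardness in part 1, use the input from Theorem 1, in which every rule has size $s$. In the even case, $\{\rho_0\}$ is both Pareto optimal and bi-level optimal, with the pair $(7,s)$. In the odd case, this pair is dominated by $(0,s)$. Since $\Theta_2^p$ is closed under complement, all four problems are hard.

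For part 2, take an input that simulates a cube system of least cost $c^*$, and let $s$ be the common size of its minimal feasible solutions. Its Pareto front is the single point $(\lambda c^*+\mu,s)$, which is also the bi-level optimal value. The solution of a transversal is optimal in either sense exactly when the transversal has least cost. Lemma 1 completes the proof. ∎

## Concluding Remarks

The two objectives of KPQ agree in complexity for bounded rules because all outputs are then small. Under FP+FN, large outputs can always be discarded. Under FP they cannot, and copies of any rule of large cover number can make them overlap in ways that are hard to count.

Theorem 4 leaves some cases without a purely structural description of when Output$(\mathcal R)$ is in NP. One is FP+FN with self-joins and unboundedly many head variables, which is close to the problem of enumerating homomorphisms (Bulatov et al. 2012). Another is cyclic rules over relations of unbounded arity, where Theorem 4 covers only full rules under FP.
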